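# THE NUMBER OF MONOTONIC SECTIONS OF INDEPENDENT MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider $n\ge2$ independent measurements whose distributions may all differ, subject only to the condition that adjacent measurements are almost surely unequal. We ask how the number $S$ of sign changes in their first differences can be distributed. A characterization theorem shows that the possible generating functions of $S$ are exactly the probability generating functions of degree at most $n-2$ that have no zeros in the open right half-plane. Thus $S$ is always distributed as a sum of independent variables with values in $\{0,1,2\}$, and every such sum occurs. The number of local maxima is distributed as a sum of independent Bernoulli variables, also when the data are periodic. Two further results concern best approximation by at most $k$ monotonic sections, the first of which increases. For independent data, with ties allowed, the probability that the minimax error is within a given tolerance is log-concave when $k$ steps by two. For deterministic data and sums of strictly convex functions of the errors, the possible sequences of optimal values are determined completely.

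## 1. INTRODUCTION

Demetriou and Powell [7] smooth noisy data by limiting the number of sign changes in the first differences, and Demetriou [6] extends their method from least squares to strictly convex distance functions. The number of sign changes in the data themselves enters [6] in three ways. It decides whether any smoothing takes place, it guides the choice of the number of sections, and it governs the running time. Indeed, the numerical results of [6] tabulate counts of local maxima for a sine function with random errors. Here we ask which distributions these counts can have, and we give a complete answer for independent data without adjacent ties.

Following [6], we let $\mathbb Y(k,n)$ be the set of vectors $\mathbf y\in\mathbb R^n$ for which some integers $1=t_0\le t_1\le\dots\le t_k=n$ give

$$
\begin{aligned}
y_{t_{j-1}}\le y_{t_{j-1}+1}\le\dots\le y_{t_j},&\qquad j\text{ odd},\\
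y_{t_{j-1}}\ge y_{t_{j-1}+1}\ge\dots\ge y_{t_j},&\qquad j\text{ even}.
\end{aligned}\tag{1.1}
$$

We allow every $k\ge1$, so $\mathbb Y(k,n)=\mathbb R^n$ for $k\ge n$.

We call a random vector $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_n)$, $n\ge2$, *admissible* if its components are independent and $\Pr(\varphi_i=\varphi_{i+1})=0$ for $i<n$. For instance, $\varphi_i=f(x_i)+\varepsilon_i$ is admissible for any function $f$ and any independent errors with continuous distributions. Three counts are of interest:

- $S$, the number of sign changes in $\{\varphi_{i+1}-\varphi_i:i=1,\dots,n-1\}$;
- $K$, the least $k$ such that $\boldsymbol\varphi\in\mathbb Y(k,n)$;
- $M$, the number of local maxima, where an end point counts if it exceeds its neighbor.

Let $\mathcal H_d$ be the set of real polynomials $H$ of degree at most $d$ that satisfy

$$
H(1)=1\qquad\text{and}\qquad H(z)\ne0\ \text{ for }\operatorname{Re}z>0.\tag{1.2}
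$$

A monic real polynomial of degree one or two has no zero in $\operatorname{Re}z>0$ if and only if its coefficients are nonnegative. By factorization, therefore, $\mathcal H_d$ consists of the generating functions of the sums

$$
\xi_1+\dots+\xi_{\lfloor d/2\rfloor}+\xi',\tag{1.3}
$$

where the terms are independent, $\xi_j\in\{0,1,2\}$, $\xi'\in\{0,1\}$, and $\xi'$ is omitted if $d$ is even. In particular, $\mathcal H_d$ is compact. Our main result is that the polynomials $\mathbb E z^S$ of admissible vectors in $\mathbb R^n$ form exactly the set $\mathcal H_{n-2}$.

Earlier exact results on these counts mostly concern identically distributed data, that is, random permutations. David and Barton [5] express the distribution of $S$ through Eulerian polynomials, from which Wilf deduced that $\mathbb Ez^S$ has only real zeros (see Stanley [12, §4]). Warren and Seneta [14] prove the analogous result for peaks, and recent refinements for permutations are given by Alexandersson [2]. The count $K$ is the length of a longest alternating subsequence [12], whose asymptotics for random words are studied by Houdré and Restrepo [9]. When the distributions differ, the zeros of $\mathbb Ez^S$ need not be real.

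More is known about *descents*, which are the indices with $\varphi_i>\varphi_{i+1}$. They form a determinantal process (Borodin, Diaconis, and Fulman [3]), and Savage and Visontai [11] prove real-rootedness for independent variables that are uniform on different grids. Our necessity proof joins the recurrence of [11] to the relation between peaks and signed descents that underlies the work of Stembridge [13] and Petersen [10]. To our knowledge, neither the resulting condition on $S$ nor its sufficiency has been given before.

In §2 we prove that (1.2) is necessary, and we treat local maxima and periodic data. In §3 we prove sufficiency by a construction that adds two measurements at a time. Section 4 turns to best approximations from $\mathbb Y(k,n)$. It gives an inequality for the distribution of the minimax error of independent data, and it determines all possible sequences of optimal values in the problem of [6]. The examples in §5 show the limits of the results, and §6 contains some concluding remarks.

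## 2. THE ZEROS OF THE GENERATING FUNCTION

This section converts sign changes into descents of an auxiliary sequence. We write $[\,\cdot\,]$ for the indicator of a condition and $\operatorname{des}$ for the number of descents of a sequence.

Fix a complex number $\zeta$ with argument $\theta\in(0,\pi)$, and let

$$
\Gamma=\{re^{i\psi}:r>0,\ 0\le\psi\le\theta\}.
$$

This sector is closed under addition and does not contain zero. For complex $a$ and $b$, we write $a\succeq b$ if

$$
\operatorname{Im}(a\bar b)\ge0\qquad\text{and}\qquad\operatorname{Im}(\zeta b\bar a)\ge0.\tag{2.1}
$$

When $ab\neq0$, this means $a/b\in\Gamma$. Two properties follow at once from (2.1). First, $a\succeq b$ implies $\zeta b\succeq a$. Second, if $a_j\succeq b_l$ for all $j$ and $l$, then $\sum a_j\succeq\sum b_l$.

We call $u:\mathbb R\to\mathbb C\setminus\{0\}$ *ordered* if $u(y)\succeq u(y')$ whenever $y<y'$. The following lemma is a complex-variable form of [11, Theorem 2.3].

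**Lemma 1.** *If $u$ is ordered and the random variable $X$ takes finitely many values, then the function $v(y)=\mathbb E\big(u(X)\,\zeta^{[X>y]}\big)$ is ordered.*

*Proof.* Let $x_1<\dots<x_m$ be the values of $X$ that have positive probability, and put $c_j=\Pr(X=x_j)u(x_j)$. Then $c_j\succeq c_l$ for $j\le l$. If $y<x_1$, every term of $v(y)$ lies in $\zeta c_m\Gamma$. Otherwise every term lies in $c_l\Gamma$, where $l$ is the greatest index with $x_l\le y$. Hence $v(y)\ne0$.

For $y<y'$, put

$$
V=\sum_{y<x_j\le y'}c_j,\qquad W=\sum_{x_j\le y}c_j+\sum_{x_j>y'}\zeta c_j .
$$

Each term of $W$ stands in the relation $\succeq$ to each term of $V$, so $W\succeq V$. Since $v(y)=W+\zeta V$ and $v(y')=W+V$, we find

$$
\begin{aligned}
\operatorname{Im}\big(v(y)\overline{v(y')}\big)&=\operatorname{Im}(W\bar V)+\operatorname{Im}(\zeta V\bar W)+|V|^2\operatorname{Im}\zeta,\\
\operatorname{Im}\big(\zeta v(y')\overline{v(y)}\big)&=|\zeta|^2\operatorname{Im}(W\bar V)+\operatorname{Im}(\zeta V\bar W)+|W|^2\operatorname{Im}\zeta .
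\end{aligned}
$$

All the terms on the right are nonnegative. $\square$

**Lemma 2.** *Let $\boldsymbol\varphi$ be admissible with positive components. Let $X_i=\sigma_i\varphi_i$, where the $\sigma_i$ are independent fair signs that are independent of $\boldsymbol\varphi$. If $w^2=\zeta$ and $H(z)=\mathbb Ez^S$, then*

$$
\mathbb E\Big(w^{[X_1<0]}\,\zeta^{\operatorname{des}(X_1,\dots,X_n)}\,w^{[X_n>0]}\Big)
=w\Big(\frac{1+w}2\Big)^2\Big(\frac{1+\zeta}2\Big)^{n-2}H\Big(\frac{2w}{1+\zeta}\Big).\tag{2.2}
$$

*Proof.* We condition on $\boldsymbol\varphi$. If $\varphi_i>\varphi_{i+1}$, then $X_i>X_{i+1}$ exactly when $\sigma_i=1$. If $\varphi_i<\varphi_{i+1}$, then $X_i>X_{i+1}$ exactly when $\sigma_{i+1}=-1$. Each descent thus depends on one sign, and the expectation over the signs is a product with one factor for each index.

An interior index contributes $\zeta$ at a local maximum, $1$ at a local minimum, and $(1+\zeta)/2$ otherwise. An end point contributes $w(1+w)/2$ at a local maximum and $(1+w)/2$ otherwise. If there are $p$ interior maxima and $e$ maxima at end points, then $2p+e=S+1$, because each of the $S+1$ monotonic sections has exactly one upper end. The product is therefore

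$$
\Big(\frac{1+w}2\Big)^2\,w^{S+1}\Big(\frac{1+\zeta}2\Big)^{n-2-S}.
$$

Taking its expectation gives (2.2). $\square$

**Theorem 1.** *If $\boldsymbol\varphi$ is an admissible vector in $\mathbb R^n$, then $\mathbb Ez^S\in\mathcal H_{n-2}$.*

*Proof.* For a positive integer $N$, truncate $\varphi_i$ to $[-N,N]$, round it down to a multiple of $1/N$, and add $i/((n+1)N)$. The resulting vectors are admissible and converge to $\boldsymbol\varphi$. Almost surely, their first differences eventually have the same signs as those of $\boldsymbol\varphi$. Since $\mathcal H_{n-2}$ is compact, we may assume that each $\varphi_i$ takes finitely many values. After a translation, these values are positive.

The polynomial $H(z)=\mathbb Ez^S$ is positive for $z>0$, so let $z$ be nonreal with $\operatorname{Re}z>0$. The solutions of $w+1/w=2/z$ are nonreal, are reciprocal to each other, and have positive real parts. We choose the one with $\operatorname{Im}w>0$ and put $\zeta=w^2$. Then $\operatorname{Im}\zeta>0$, $w\in\Gamma$, and $z=2w/(1+\zeta)$.

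The function $u_1(y)=w^{[y<0]}$ is ordered. By Lemma 1, so are the functions

$$
u_{i+1}(y)=\mathbb E\big(u_i(X_i)\,\zeta^{[X_i>y]}\big),\qquad i=1,\dots,n-1.\tag{2.3}
$$

Since the $X_i$ are independent, the left-hand side of (2.2) equals $L+wR$, where

$$
L=\mathbb E\big(u_n(X_n)[X_n<0]\big),\qquad R=\mathbb E\big(u_n(X_n)[X_n>0]\big).
$$

Each of $L$ and $R$ is a nonempty sum of terms in a rotated copy of $\Gamma$, so neither is zero. Also $L\succeq R$. Hence $L/R+w\in\Gamma$, which gives $L+wR\ne0$. Now (2.2) implies $H(z)\neq0$. $\square$

For periodic data we regard $\varphi_n$ and $\varphi_1$ as neighbors, and we let $M^\circ$ be the number of components that exceed both their neighbors. The periodic case of the next theorem uses the idea of a common interlacing polynomial (see Chudnovsky and Seymour [4]).

**Theorem 2.** *If $\boldsymbol\varphi$ is admissible, then $M$ is distributed as a sum of independent Bernoulli variables. The same holds for $M^\circ$ if, in addition, $\Pr(\varphi_n=\varphi_1)=0$.*

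*Proof.* It suffices to show that the generating functions have only real zeros. After an increasing transformation, we may assume that the data lie in $(0,1)$. The vector $(0,\varphi_1,\dots,\varphi_n,0)$ is then admissible and has $2M-1$ sign changes. By Theorem 1, $\mathbb Ez^{2M}\ne0$ for $\operatorname{Re}z>0$. Thus all zeros of $\mathbb Ex^M$ lie in $(-\infty,0]$.

For $M^\circ$ we may again assume finitely many positive values, since the distributions of sums of $n$ independent Bernoulli variables form a compact set. Define

$$
Z(y,y')=\mathbb E\,\zeta^{\operatorname{des}(y,X_1,\dots,X_{n-1},y')}.
$$

A periodic sequence has equally many maxima and minima, so the proof of Lemma 2 gives

$$
\mathbb E\,Z(X_n,X_n)=\Big(\frac{1+\zeta}2\Big)^n\,\mathbb E\Big(\frac{4\zeta}{(1+\zeta)^2}\Big)^{M^\circ}.\tag{2.4}
$$

Every nonreal number has the form $4\zeta/(1+\zeta)^2$ with $\operatorname{Im}\zeta>0$. We must therefore show that the left-hand side of (2.4) is nonzero for such $\zeta$.

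Starting (2.3) from the ordered function $u_1(x)=\zeta^{[y>x]}$ shows that $Z(y,\cdot)$ is ordered. Reversing a sequence and changing all its signs preserves the number of descents, so $y\mapsto Z(-y,y')$ is ordered too. Hence

$$
\frac{Z(y,y)}{Z(y,y')}\in\Gamma\qquad\text{and}\qquad\frac{Z(y',y')}{Z(y,y')}\in\Gamma,\qquad y<y'.\tag{2.5}
$$

As a polynomial in $\zeta$, each $Z(y,y')$ has no zeros in the upper half-plane and equals one at $\zeta=1$. It therefore has a continuous argument $a(y,y')$ in that half-plane which tends to zero as $\zeta\to1$.

By (2.5), the differences $a(y,y)-a(y,y')$ and $a(y',y')-a(y,y')$ lie in $[0,\theta]+2\pi\mathbb Z$. By continuity in $\zeta$, they lie in $[0,\theta]$. Thus the real numbers $a(y,y)$ all belong to one interval of length $\theta<\pi$, and an average of the numbers $Z(y,y)$ cannot vanish. $\square$

## 3. THE CHARACTERIZATION THEOREM

We now show that Theorem 1 gives the only restriction on the distribution of $S$. Suppose that an admissible vector satisfies $\varphi_1<\varphi_2$ almost surely, that its last component is a constant $s$, and that its generating function is

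$$
G(z)=P(z^2)+zQ(z^2).
$$

The even part corresponds to an increasing last step, and the odd part to a decreasing one. We append an independent measurement that takes the values $s-1$, $s+1$, $s+3$ with probabilities $a$, $b$, $c$, and then we append the constant $s+2$.

After an increasing step, these three values add $2$, $0$, $1$ sign changes, respectively. After a decreasing step they add $1$, $1$, $2$. The new generating function is therefore $H(z)=A(z^2)+zB(z^2)$, where

$$
A=b\,(P+xQ)+ax\,(P+Q),\qquad B=c\,(P+xQ),\tag{3.1}
$$

and $x$ denotes the argument of the polynomials. The next lemma shows that this operation can always be reversed. Its proof begins with a step of Routh's algorithm.

**Lemma 3.** *For every $H\in\mathcal H_{d+2}$, $d\ge0$, there exist $G\in\mathcal H_d$ and nonnegative $a,b,c$ with $a+b+c=1$ such that (3.1) holds.*

*Proof.* The permitted quadruples $(G,a,b,c)$ form a compact set, so it suffices to treat a dense subset of $\mathcal H_{d+2}$. By (1.3), we may assume that $H$ has degree $d+2$, positive coefficients, and all its zeros in $\operatorname{Re}z<0$.

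The Hermite–Biehler theorem [8, Chapter XV] then states that the zeros of $A$ and $B$ are simple, negative, and strictly interlacing, the greatest being a zero of $A$. Let $-\lambda_1,\dots,-\lambda_m$ be the zeros of $B$, where $m=\lfloor(d+1)/2\rfloor$. Interlacing gives

$$
\frac{A(x)}{xB(x)}=\kappa+\frac{r_0}x+\sum_{j=1}^m\frac{r_j}{x+\lambda_j},\qquad r_0,\dots,r_m>0,\tag{3.2}
$$

where $\kappa>0$ for even $d$ and $\kappa=0$ for odd $d$. Define

$$
c=B(1),\qquad b=cr_0,\qquad a=c\Big(\kappa+\sum_{j=1}^m\frac{r_j}{1+\lambda_j}\Big).
$$

These numbers are positive, and (3.2) at $x=1$ shows that their sum is $A(1)+B(1)=1$.

Put $F=B/c$, $\omega_0=c\kappa/a$, and $\omega_j=cr_j/(a(1+\lambda_j))$ for $1\le j\le m$. Then $\omega_0+\dots+\omega_m=1$. We define the polynomials

$$
P=F\Big(\omega_0+\sum_{j=1}^m\frac{\omega_j\lambda_j}{x+\lambda_j}\Big),\qquad Q=F\sum_{j=1}^m\frac{\omega_j}{x+\lambda_j}.
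$$

They satisfy

$$
P+xQ=F,\qquad a(P+Q)=B\Big(\kappa+\sum_{j=1}^m\frac{r_j}{x+\lambda_j}\Big),
$$

so (3.1) follows from (3.2).

It remains to prove that $G(z)=P(z^2)+zQ(z^2)$ belongs to $\mathcal H_d$. We have $G(1)=F(1)=1$. For even $d$, the degree of $G$ is at most $2m=d$. For odd $d$ we have $\omega_0=0$, and the degree is at most $2m-1=d$. Also $G(z)>0$ for $z>0$. Finally, the identity $P=F-xQ$ gives

$$
G(z)=F(z^2)\big(1-(z-1)\Psi(z)\big),\qquad\Psi(z)=\sum_{j=1}^m\frac{\omega_j}{z+\lambda_j/z}.\tag{3.3}
$$

Let $z$ have argument $\psi\in(0,\pi/2)$. Then $F(z^2)\neq0$. Each term of $\Psi(z)$ lies in the closed convex sector $|\arg|\le\psi$, and so does their sum. On the other hand, $\arg(z-1)\in(\psi,\pi)$, so $1/(z-1)$ lies outside this sector. Hence $G(z)\ne0$. Conjugation covers the rest of the right half-plane. $\square$

**Theorem 3.** *Let $n\ge2$. A polynomial equals $\mathbb Ez^S$ for some admissible vector in $\mathbb R^n$ if and only if it belongs to $\mathcal H_{n-2}$. It equals $\mathbb Ez^{K-1}$ for some admissible vector in $\mathbb R^n$ if and only if it belongs to $\mathcal H_{n-1}$. In both cases, components that take at most three values suffice.*

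*Proof.* Necessity for $S$ is Theorem 1. The vector $(0,1)$ realizes $\mathcal H_0$, and the vectors $(0,\varphi_2,2)$ with $\varphi_2\in\{1,3\}$ realize $\mathcal H_1$. These vectors begin with an increase and end with a constant, and the extension that gives (3.1) preserves both properties. By Lemma 3 and induction, every member of $\mathcal H_d$ is realized by such a vector with $d+2$ components.

For data in $(0,1)$, the number $K-1$ is the number of sign changes of $(0,\varphi_1,\dots,\varphi_n)$. After an increasing transformation of the data, this proves necessity for $K$. For sufficiency, take the vector constructed above for $d=n-1$ and delete its first component. $\square$

Theorem 3 reduces every extremal question about the distribution of $S$ to the same question about the sums (1.3). For example, the greatest variance of $S$ over all admissible vectors is

$$
\frac{n-2}2\quad(n\text{ even}),\qquad\frac{2n-5}4\quad(n\text{ odd}).
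$$

Further, the Berry–Esseen theorem applies to (1.3). If $\operatorname{Var}S>0$, the distribution function of the standardized count is within $C/\sqrt{\operatorname{Var}S}$ of the normal one, where $C$ is an absolute constant.

## 4. MONOTONICITY PROPERTIES OF THE OPTIMAL ERRORS

The variable $K$ tells us when the data belong to $\mathbb Y(k,n)$. We now consider their distance from this set, beginning with the minimax error

$$
\delta(k)=\min_{\mathbf y\in\mathbb Y(k,n)}\ \max_{1\le i\le n}|\varphi_i-y_i| .
$$

Ties are allowed in this section. Let $g$ be an increasing homeomorphism from $\mathbb R$ onto $(0,1)$, and let $\Lambda(x)$ be the distance from $x$ to the nearest even integer.

**Lemma 4.** *A vector $\mathbf y$ belongs to $\mathbb Y(k,n)$ if and only if there are numbers $0\le x_1\le\dots\le x_n\le k$ with $\Lambda(x_i)=g(y_i)$ for all $i$.*

*Proof.* On $(j-1,j)$ the function $\Lambda$ increases for odd $j$ and decreases for even $j$. Given (1.1), we choose the solution $x_1$ in $(0,1)$, and the solution $x_i$ in $(j-1,j)$ when $t_{j-1}<i\le t_j$.

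Conversely, the conditions $x_i\in(j-1,j)$ divide $\mathbf y$ into $k$ consecutive blocks, possibly empty, that increase and decrease alternately. Suppose that the first $j$ blocks form a vector in $\mathbb Y(j,m)$ and that the next block is nonempty. The step from $y_m$ to $y_{m+1}$ agrees with the direction of section $j$ or with that of section $j+1$. Taking $t_j=m+1$ or $t_j=m$, respectively, extends (1.1) to the first $j+1$ blocks. Empty blocks are handled by repeating a value of $t_j$, and the lemma follows by induction. $\square$

**Theorem 4.** *Let $\varphi_1,\dots,\varphi_n$ be independent with arbitrary distributions, let $\eta\ge0$, and put $q_k=\Pr(\delta(k)\le\eta)$. Then*

$$
q_k\,q_{l+2}\le q_{k+2}\,q_l,\qquad 1\le k\le l.\tag{4.1}
$$

*In particular, $q_kq_{k+3}\le q_{k+1}q_{k+2}$ and $q_kq_{k+4}\le q_{k+2}^2$.*

*Proof.* Let $I_i$ be the set of real $x$ such that $g(\varphi_i-\eta)\le\Lambda(x)\le g(\varphi_i+\eta)$. These sets are independent, closed, nonempty, and have period two. Let $C_i(x)$ be the probability that there exist $0\le x_1\le\dots\le x_i\le x$ with $x_j\in I_j$ for $j\le i$. Lemma 4 gives $q_k=C_n(k)$.

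Let $r_i(x)$ be the greatest point of $I_i$ that does not exceed $x$. Then

$$
C_0(x)=[x\ge0],\qquad C_i(x)=\mathbb E\,C_{i-1}(r_i(x)).
$$

Each $C_i$ is nondecreasing. We prove by induction on $i$ that

$$
C_i(x)\,C_i(x'+2)\le C_i(x+2)\,C_i(x'),\qquad x\le x'.\tag{4.2}
$$

This is clear for $i=0$. For the induction step, write $C=C_{i-1}$ and $r=r_i$. We may assume $C_i(x)>0$, and we define

$$
\rho=\frac{C_i(x+2)}{C_i(x)},\qquad D(u)=C(u+2)-\rho\,C(u).
$$

Since $r(u+2)=r(u)+2$, we have $\mathbb E D(r(x))=0$, and we must show that $\mathbb ED(r(x'))\le0$.

Take any $v>x$. Then $C(v)\ge C_i(x)>0$, so $\rho'=C(v+2)/C(v)$ is defined. The induction hypothesis gives $C(u+2)\ge\rho'C(u)$ for all $u\le x$. Substituting $u=r(x)$ and taking expectations yields $\rho\ge\rho'$. Therefore

$$
D(u)\ge(\rho'-\rho)C(u)\ge(\rho'-\rho)C(v)=D(v),\qquad u\le x<v.
$$

Now either $r(x')=r(x)$ or $r(x)\le x<r(x')$. In both cases $D(r(x'))\le D(r(x))$. This proves (4.2), and (4.1) is a special case. $\square$

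We return to the deterministic problem of [6]. Let each $h_i:\mathbb R\to\mathbb R$ be strictly convex with least value $h_i(0)=0$, and define

$$
\Phi(\mathbf y)=\sum_{i=1}^nh_i(\varphi_i-y_i),\qquad\gamma(k,n)=\min_{\mathbf y\in\mathbb Y(k,n)}\Phi(\mathbf y).
$$

Since $\gamma(n,n)=0$, these optimal values are determined by their differences. Theorem 3 of [6] compares the positions of the extrema when $k$ steps by two, and the next theorem describes the values. Its inequalities are akin to the convexity of shortest $k$-link paths under a Monge condition (Aggarwal, Schieber, and Tokuyama [1]). The main point is that there are no other restrictions.

**Theorem 5.** *Let $n\ge1$, and let $d_1,d_2,\dots$ be real numbers with $d_k=0$ for $k\ge n$. There exist data $\boldsymbol\varphi\in\mathbb R^n$ and functions $h_i$ as above such that $\gamma(k,n)-\gamma(k+1,n)=d_k$ for all $k$ if and only if*

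$$
d_k\ge d_{k+2}\ge0,\qquad k\ge1.\tag{4.3}
$$

*Weighted least squares suffices to realize every such sequence.*

*Proof.* For necessity, let $\beta>1$ and consider a random vector with density proportional to $e^{-\beta\Phi(\mathbf y)}$. This function is integrable because each $h_i$ grows at least linearly, and the components of the vector are independent. Let $q_k(\beta)$ be the probability of $\mathbb Y(k,n)$.

The integral of $e^{-\beta\Phi}$ over $\mathbb Y(k,n)$ is at most $e^{-(\beta-1)\gamma(k,n)}\int e^{-\Phi}$. Also, every neighborhood of a minimizer meets $\mathbb Y(k,n)$ in a set of positive volume, since each polyhedron (1.1) has nonempty interior. The same observations apply to $\mathbb R^n$, where the minimum is zero. Hence

$$
-\beta^{-1}\log q_k(\beta)\to\gamma(k,n)\qquad\text{as }\beta\to\infty .
$$

Theorem 4 with $\eta=0$ now gives $\gamma(k,n)+\gamma(k+3,n)\ge\gamma(k+1,n)+\gamma(k+2,n)$. Together with $\mathbb Y(k,n)\subset\mathbb Y(k+1,n)$, this proves (4.3).

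For sufficiency, let $N\le n$ be the least positive integer such that $d_k=0$ for all $k\ge N$. Constant data suffice if $N=1$. Otherwise choose $0<\epsilon<d_{N-1}$, and for $1\le i\le N$ put

$$
c_i=d_i+(-1)^{N-i}\epsilon,\qquad\varphi_i=(-1)^{i+1}c_i,\qquad h_i(u)=u^2/c_i .
$$

The numbers $c_i$ are positive by (4.3). We shall prove that

$$
\gamma(k,N)=d_k+\dots+d_N,\qquad1\le k\le N.\tag{4.4}
$$

All congruences below are modulo two. Call a set $\{i_1<\dots<i_m\}\subset\{1,\dots,N\}$ *alternating* if $i_r\equiv r$ for each $r$ and $m\equiv N$. For such a set,

$$
\sum_r c_{i_r}=e+\sum_r d_{i_r},\qquad\text{where }e=\epsilon\,[N\text{ odd}].\tag{4.5}
$$

In particular, $\sum_ic_i=e+\sum_i d_i$. Next,

$$
\Phi(\mathbf y)=\sum_ic_i-\sum_ib_i,\qquad b_i=2(-1)^{i+1}y_i-y_i^2/c_i\le c_i .
$$

Thus (4.4) asserts that the greatest value of $\sum b_i$ on $\mathbb Y(k,N)$ is $e+d_1+\dots+d_{k-1}$.

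Let $\mathbf y\in\mathbb Y(k,N)$. For $i<N$, let $j(i)$ be the index $j$ with $t_{j-1}\le i<t_j$. If $j(i)\equiv i$, then (1.1) gives $b_i+b_{i+1}\le0$. We scan the indices from left to right. When the current index $i<N$ satisfies $j(i)\equiv i$, we pair it with $i+1$ and move to $i+2$. Otherwise we leave it unpaired and move to $i+1$.

The unpaired indices $i_1<\dots<i_m$ form an alternating set. If $i_r<N$, then $j(i_r)\equiv r+1$. Since $j(\cdot)$ is positive and nondecreasing, induction gives $j(i_r)\ge r+1$, so $r\le k-1$. Using (4.5), $d_N=0$, and $d_{i_r}\le d_r$, we obtain

$$
\sum_ib_i\le\sum_rc_{i_r}\le e+d_1+\dots+d_{k-1}.
$$

To attain this bound, let $J$ consist of $1,\dots,k-1$, together with $N$ if $N\equiv k$. This set is alternating. Put $y_i=\varphi_i$ for $i\in J$ and $y_i=0$ otherwise. Then $\mathbf y$ satisfies (1.1) with $t_j=j$ for $1\le j<k$, and $\sum b_i=\sum_{i\in J}c_i$ has the required value. Hence (4.4) holds.

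Finally, if $N<n$, we place $n-N$ copies of $\min_i\varphi_i$ in front of the data, with any positive weights. The optimal vectors just found extend at no cost. The optimal values cannot decrease, because deleting leading components of a vector in $\mathbb Y(k,n)$ leaves a vector in $\mathbb Y(k,N)$. $\square$

## 5. EXAMPLES AND DISCUSSION

The count $S$ can be uniformly distributed on $\{0,1,2,3\}$. An example is $(0,\varphi_2,2,\varphi_4,4)$, with independent fair choices $\varphi_2\in\{1,3\}$ and $\varphi_4\in\{3,5\}$. However, no admissible vector of any length makes $S$ uniform on $\{0,1,2,3,4\}$, because $1+z+\dots+z^4$ vanishes at $e^{2\pi i/5}$.

The exclusion of ties in Theorem 3 cannot be dropped. Consider

$$
(-1,\ \xi_1,\ 0,\ \xi_2,\ 0,\ \xi_3,\ -1),\tag{5.1}
$$

where the $\xi_j$ are independent and uniform on $\{0,1\}$. Here $K=2\max(1,\xi_1+\xi_2+\xi_3)$, so

$$
\mathbb Ez^{K-1}=z(4+3z^2+z^4)/8 .
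$$

This polynomial has zeros in the right half-plane, since $4+3x+x^2$ has nonreal zeros.

Now add to (5.1) independent errors that are uniform on $[-0.1,0.1]$, and take $\eta=0.1$. The vector (5.1) is within the tolerance, and every vector within the tolerance preserves its strict inequalities. Hence the least $k$ with $\delta(k)\le\eta$ has the distribution just displayed. Thus Theorem 4 holds at every tolerance, but the zero-free property can fail at a positive tolerance even for continuous data.

Theorem 2 also depends on comparing each measurement only with its immediate neighbors. Take the abscissae $0,\pm0.6,\pm0.9,\pm1.8$, and count the measurements that exceed all others within distance one. Let the measurements be independent, with the following distributions.

| Abscissa | Values | Probabilities |
|---|---|---|
| $0$ | $-2,\ 3$ | $1/2,\ 1/2$ |
| $\pm0.6$ | $-1,\ 4$ | $1/2,\ 1/2$ |
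| $\pm0.9$ | $0,\ 2$ | $1/3,\ 2/3$ |
| $\pm1.8$ | $1$ | $1$ |

Conditioning on the central value gives the generating function

$$
\frac{x^2(x+5)^2+x(x+2)^2(x+3)}{72}=\frac{x\,(2x^3+17x^2+41x+12)}{72}.
$$

The cubic has discriminant $-15831$, so two of its zeros are nonreal.

## 6. CONCLUDING REMARKS

For each $n$, we have determined the possible distributions of the number of monotonic sections of independent data without adjacent ties. We have also determined the possible sequences of optimal values of the approximation problem in [6]. The representation (1.3) is an identity in distribution only, and its terms need not correspond to particular parts of the data.

Both converse constructions use the freedom to treat the measurements differently, through unequal distributions in Theorem 3 and unequal weights in Theorem 5. We have not determined which members of $\mathcal H_{n-2}$ arise when the errors share one prescribed distribution and only the underlying function varies. The corresponding question for Theorem 5 with equal weights is also left open.

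## BIBLIOGRAPHY

1. A. Aggarwal, B. Schieber, and T. Tokuyama, *Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications*, Discrete Comput. Geom. **12** (1994), 263–280.
2. P. Alexandersson, *Real-rooted Eulerian polynomials from permutations, words, and paths*, preprint, arXiv:2609.07325, 2026.
3. A. Borodin, P. Diaconis, and J. Fulman, *On adding a list of numbers (and other one-dependent determinantal processes)*, Bull. Amer. Math. Soc. **47** (2010), 639–670.
4. M. Chudnovsky and P. Seymour, *The roots of the independence polynomial of a clawfree graph*, J. Combin. Theory Ser. B **97** (2007), 350–357.
5. F. N. David and D. E. Barton, *Combinatorial chance*, Griffin, London, 1962.
6. I. C. Demetriou, *Discrete piecewise monotonic approximation by a strictly convex distance function*, Math. Comp. **64** (1995), 157–180.
7. I. C. Demetriou and M. J. D. Powell, *Least squares smoothing of univariate data to achieve piecewise monotonicity*, IMA J. Numer. Anal. **11** (1991), 411–432.
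8. F. R. Gantmacher, *The theory of matrices*, Vol. 2, Chelsea, New York, 1959.
9. C. Houdré and R. Restrepo, *A probabilistic approach to the asymptotics of the length of the longest alternating subsequence*, Electron. J. Combin. **17** (2010), R168.
10. T. K. Petersen, *Enriched $P$-partitions and peak algebras*, Adv. Math. **209** (2007), 561–610.
11. C. D. Savage and M. Visontai, *The $\mathbf s$-Eulerian polynomials have only real roots*, Trans. Amer. Math. Soc. **367** (2015), 1441–1466; arXiv:1208.3831.
12. R. P. Stanley, *Longest alternating subsequences of permutations*, Michigan Math. J. **57** (2008), 675–687.
13. J. R. Stembridge, *Enriched $P$-partitions*, Trans. Amer. Math. Soc. **349** (1997), 763–788.
14. D. Warren and E. Seneta, *Peaks and Eulerian numbers in a random sequence*, J. Appl. Probab. **33** (1996), 101–114.
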